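# STABILITY AND SENSITIVITY WITHOUT POLYHEDRALITY: AN EXACT DESCRIPTION OF THE MINIMIZERS UNDER A STRONG SECOND-ORDER CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson proved that a nondegenerate local minimizer over a polyhedral set is a Lipschitzian and B-differentiable function of the parameters, provided a strong second-order condition holds. We determine what remains when the set is only closed and convex. We assume $C^2$ data, finitely many parameters, and a Lagrangian Hessian that is positive definite on the kernel of the linearized equations. A continuous function $u$ then occurs near $p_0$ as a block of coordinates of some nondegenerate minimizer if and only if $u\in W^{1,2}$ and $\sum\nabla u_i\otimes\nabla u_i$ is dominated by the Hessian of a convex function differentiable at $p_0$. Nonsymmetric generalized equations, under the corresponding hypotheses, yield the same class. With one parameter the class is all of $W^{1,2}$. With any finite number, the sets on which calmness fails are, locally, exactly the null $G_\delta$ sets.

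Key words: Nonlinear programming, sensitivity analysis, nondegeneracy, generalized equations, Monge–Ampère equation.

AMS Subject Classification: 90C31, 49J53, 35J96.

## 1. Introduction.

We study the problem

$$\text{minimize}_x\ f(x,p)\quad\text{subject to}\quad h(x,p)=0,\quad x\in C. \tag{1.1}$$

Here $f$ and $h$ are $C^2$ near $(x_0,p_0)\in\mathbb R^n\times\mathbb R^k$, with values in $\mathbb R$ and $\mathbb R^m$, and $C$ is closed and convex. Following Robinson [13], write $D=h_x(x_0,p_0)$, let $M$ be the subspace parallel to $\operatorname{aff}C$, and put $K=M\cap\ker D$. The feasible point $x_0$ is *regular* if

$$D[T_C(x_0)]=\mathbb R^m, \tag{1.2}$$

and *nondegenerate* if

$$D[\operatorname{lin}T_C(x_0)]=\mathbb R^m. \tag{1.3}$$

Near a regular point, local minimizers satisfy the generalized equation

$$0\in F(x,p)-h_x(x,p)^*\lambda+N_C(x),\qquad h(x,p)=0, \tag{1.4}$$

with $F=f_x$ and some multiplier $\lambda$ [2, Th. 3.9]. We also consider (1.4) for an arbitrary $C^1$ function $F$. Our second-order condition is that, for every multiplier $\lambda$ at $(x_0,p_0)$,

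$$H(\lambda):=F_x(x_0,p_0)-\langle\lambda,h_{xx}(x_0,p_0)\rangle\ \text{ is positive definite on }K. \tag{1.5}$$

A *minimizer function* is a function $X$, defined near $p_0$ and continuous at $p_0$, such that $X(p_0)=x_0$ and each $X(p)$ is a local minimizer of (1.1). A *solution function* of (1.4) is defined in the same way. A *block* of $X$ is a function that agrees near $p_0$ with a list of some of the coordinates of $X$.

For polyhedral $C$ and nondegenerate $x_0$, Theorems 3.3 and 3.5 of [13] show that the minimizer function is Lipschitzian and has a Bouligand derivative (B-derivative). They need positive definiteness only on the affine hull of the critical cone, which lies in $K$. We use the stronger condition (1.5) for our upper bounds. The problems that we construct in the converse direction have $H(\lambda)=I$, so they satisfy both conditions.

Lipschitz stability has since been extended to $C^2$-cone reducible sets [2]. For arbitrary convex sets the general results give Hölder continuity with exponent $1/2$; see [2, §5.1], [10], and, for variational inequalities, [16]. Ross and Witt Nyström [14] proved that minimizers are calm and differentiable almost everywhere under a joint convexity hypothesis.

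In the other direction, Kruskal [8] and Shapiro [15] found projections without directional derivatives, and Robinson [12] gave a regular but degenerate problem whose minimizer is not Lipschitzian. Baes, Diehl and Necoara [1] showed that every continuous function solves some parametric convex program if no curvature is required. To our knowledge, the functions that occur under a second-order condition have not been identified.

We identify them in this paper. For a function $u=(u_1,\dots,u_d)$ in $W^{1,2}$ of an open ball $\Omega\subset\mathbb R^k$, put $G(u)=\sum_i\nabla u_i\otimes\nabla u_i$ and

$$\mathcal E(u;\Omega)=\sup\Big\{\int_\Omega\operatorname{tr}[G(u)\operatorname{cof}\nabla^2\varphi]\,dp\ \Big|\ \varphi\in C^\infty(\Omega)\text{ convex},\ |\nabla\varphi|\le1\Big\}. \tag{1.6}$$

Here $\operatorname{cof}$ is the cofactor matrix, equal to $1$ when $k=1$. Let $B_r$ be the open ball of radius $r$ about $p_0$. We prove that a continuous $u$ is a block of a minimizer function of some problem satisfying (1.3) and (1.5) if and only if $\mathcal E(u;B_r)\to0$ as $r\to0$. An equivalent condition is that $G(u)\le\nabla^2w$ for a convex $w$ differentiable at $p_0$. With (1.2) in place of (1.3), the condition is that $\mathcal E(u;B_r)$ be finite for some $r$. The same conditions describe the solution functions of (1.4). Under these hypotheses, therefore, symmetry of $F_x$ gives no additional regularity.

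Necessity is the easy half. For sufficiency, note that integrating $G(u)\le\nabla^2w$ along a segment bounds $|u(q)-u(p)|^2$ by $\Delta_w(q,p)+\Delta_w(p,q)$, where

$$\Delta_w(q,p)=w(q)-w(p)-\langle\nabla w(p),q-p\rangle.$$

To construct a minimization problem we need a bound by the first term alone, and the ratio of the two terms can be arbitrarily large. We must therefore produce a different convex function.

Section 2 derives the necessary condition and shows how a one-sided bound yields a minimization problem. Section 3 contains the characterization and determines the sets on which calmness can fail. The Appendix constructs the required convex function by means of the Monge–Ampère equation.

## 2. Solution functions and controlled functions.

We begin with an inequality satisfied by every solution function.

**PROPOSITION 2.1:** *Let $X$ be a solution function of (1.4), and assume (1.2) and (1.5). Then there is a bounded function $\mu$, from a neighborhood of $p_0$ to $\mathbb R^k$, such that*

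$$|X(q)-X(p)|^2\le\langle\mu(q)-\mu(p),q-p\rangle \tag{2.1}$$

*on that neighborhood. If (1.3) holds, $\mu$ is continuous at $p_0$.*

PROOF: Choose a multiplier $\lambda(p)$ for each $p$. These multipliers are bounded near $p_0$. Otherwise, normalizing and passing to a limit in (1.4) would give a unit vector $\lambda$ with $D^*\lambda\in N_C(x_0)$, contrary to (1.2).

For the same reason the convex set $\Lambda_0$ of multipliers at $(x_0,p_0)$ is compact. Since $N_C$ has closed graph, $\operatorname{dist}(\lambda(p),\Lambda_0)\to0$ as $p\to p_0$. Under (1.3), $\Lambda_0$ is a single point, because $D^*(\lambda-\lambda')$ is orthogonal to $\operatorname{lin}T_C(x_0)$ for $\lambda,\lambda'\in\Lambda_0$.

Put $\nu(p)=-h_p(X(p),p)^*\lambda(p)$, $a=X(q)-X(p)$ and $b=q-p$. Let $R$ denote any term bounded by $o(1)|a|^2+O(|a||b|+|b|^2)$ as $p,q\to p_0$. The normal cone condition and Taylor's formula for $h$ give

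$$\langle F(X(p),p),a\rangle\ge\langle\lambda(p),h_x(X(p),p)a\rangle=\langle\nu(p),b\rangle-\tfrac12\langle\lambda(p),h_{xx}(x_0,p_0)aa\rangle+R.$$

Interchange $p$ and $q$ and add. With $\bar\lambda=(\lambda(p)+\lambda(q))/2$, we obtain

$$\langle\nu(q)-\nu(p),b\rangle\ge\langle H(\bar\lambda)a,a\rangle+R.$$

By (1.5) and compactness, there are $\rho,\gamma>0$ such that $\langle H(\lambda)y,y\rangle+\gamma|Dy|^2\ge2\rho|y|^2$ for all $y\in M$ and all $\lambda$ near $\Lambda_0$. Also $a\in M$ and $|Da|\le o(1)|a|+O(|b|)$. Hence, for some $\beta$ and all $p,q$ near $p_0$,

$$\langle\nu(q)-\nu(p),b\rangle+\beta|b|^2\ge\rho|a|^2.$$

Take $\mu(p)=(\nu(p)+\beta p)/\rho$. ∎

From now on $c$ denotes a constant depending only on $k$, and $\operatorname{sym}$ denotes the symmetric part of a matrix.

**LEMMA 2.2:** *Let $\Omega$ be an open ball, and let $\mu:\Omega\to\mathbb R^k$ satisfy $|\mu|\le\alpha$, where $\alpha>0$.*

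*a. If $u$ satisfies (2.1) on $\Omega$, then $u\in W^{1,2}_{\rm loc}(\Omega)$ and $G(u)\le\operatorname{sym}\nabla\mu$ in the sense of distributions.*

*b. If the conclusion of (a) holds, then $\mathcal E(u;\Omega)\le c\alpha$. In particular, $\nabla u\in L^2(\Omega)$.*

PROOF: In (a), $u$ is continuous, and $\mu$ is monotone and hence measurable. By Jensen's inequality the mollifications $u_\varepsilon,\mu_\varepsilon$ also satisfy (2.1). Thus on smaller concentric balls

$$G(u_\varepsilon)\le\operatorname{sym}\nabla\mu_\varepsilon. \tag{2.2}$$

Taking traces and integrating against a cutoff function bounds $\nabla u_\varepsilon$ in $L^2_{\rm loc}$. Letting $\varepsilon\to0$ proves (a).

In (b), Jensen's inequality again gives (2.2). For positive semidefinite symmetric $A,B$ and skew $S$, one has

$$\det(A+B+S)\ge\det(A+B)\ge\operatorname{tr}[B\operatorname{cof}A].$$

Take $\varphi$ as in (1.6). By approximation we may suppose it is strictly convex. The map $\nabla\varphi+\mu_\varepsilon/\alpha$ is then strictly monotone, hence injective, and its values lie in a ball of radius $2$. Therefore

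$$\alpha^{-1}\int\operatorname{tr}[G(u_\varepsilon)\operatorname{cof}\nabla^2\varphi]\le\int\det(\nabla^2\varphi+\nabla\mu_\varepsilon/\alpha)\le c.$$

Let $\varepsilon\to0$ and exhaust $\Omega$. The last assertion follows by taking $\varphi$ quadratic. ∎

**DEFINITION 2.3:** A finite convex function $v$ *controls* $u$ on an open convex set if, for all $p,q$ in that set and all $\xi\in\partial v(p)$,

$$|u(q)-u(p)|^2\le v(q)-v(p)-\langle\xi,q-p\rangle. \tag{2.3}$$

For continuous $u$ it suffices to check (2.3) for almost every $p$, with $\xi=\nabla v(p)$. Indeed, $\partial v(p)$ is the convex hull of limits of gradients taken outside any given null set [4, Th. 2.5.1].

Controlled functions can be realized by finding the point of least norm in each of a family of parallel slices of a convex set:

$$\text{minimize}\ \tfrac12|x|^2\quad\text{subject to}\quad t-p=0,\quad x=(y,t)\in C\subset\mathbb R^{d+1}\times\mathbb R^k. \tag{2.4}$$

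Here $H(\lambda)=I$. Lifting a graph by a convex function is also the idea of [1].

**PROPOSITION 2.4:** *Suppose $v$ controls an $\mathbb R^d$-valued function $u$ on a neighborhood of a closed ball $V$. There is a closed convex $C$ such that, for $p\in\operatorname{int}V$, the unique minimizer of (2.4) is $X(p)=(u(p),z(p),p)$, where $z(p)$ is a smooth function of $(p,u(p),v(p))$. This minimizer is regular. It is nondegenerate whenever $v$ is differentiable at $p$.*

PROOF: Put $\tilde v=v+|\cdot|^2+N$ and $z=(2\tilde v-|u|^2)^{1/2}$. On $V$, the function $v$ is Lipschitzian and $u$ is bounded. For a large constant $N$ we therefore have $z>0$ and

$$|z(q)-z(p)|^2\le|u(q)-u(p)|^2+|q-p|^2.$$

Let $Y=(u,z)$, so that $|Y|^2=2\tilde v$. For $p,q\in V$ and $\xi\in\partial\tilde v(p)$,

$$\begin{aligned}\langle Y(p),Y(q)-Y(p)\rangle-\langle\xi,q-p\rangle&=\tilde v(q)-\tilde v(p)-\langle\xi,q-p\rangle-\tfrac12|Y(q)-Y(p)|^2\\&\ge\tfrac12|q-p|^2.\end{aligned} \tag{2.5}$$

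Define

$$C=\{(y,t)\mid\langle Y(p),y-Y(p)\rangle\ge\langle\xi,t-p\rangle\text{ for all }p\in V,\ \xi\in\partial\tilde v(p)\}.$$

By (2.5), $(Y(p),p)\in C$. If $(y,p)\in C$, then $|y|^2\ge|Y(p)|^2+|y-Y(p)|^2$, which identifies the minimizer. Regularity holds because the projection of $C$ on the $t$-space contains $V$.

Since $z>0$, the set $C$ is the epigraph, in the last coordinate of $y$, of the maximum of a compact family of affine functions. By (2.5), only those indexed by $p$ are active at $X(p)$. If $v$ is differentiable at $p$, just one is active, and the maximum is differentiable there. Then $\operatorname{lin}T_C(X(p))$ is the hyperplane $\langle Y(p),y\rangle=\langle\nabla\tilde v(p),t\rangle$. It projects onto the $t$-space because $Y(p)\ne0$. ∎

## 3. The exact regularity of a minimizer.

To connect Lemma 2.2 with Proposition 2.4 we use Theorem A.3 of the Appendix. That theorem says that a continuous scalar function with compact support in a ball $\Omega$ is controlled there by a convex function with Lipschitz modulus at most $c\,\mathcal E(u;\Omega)$. We first localize it.

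**LEMMA 3.1:** *Let $u$ be continuous, with $u\in W^{1,2}(B_r)$ and $\mathcal E(u;B_r)<\infty$ for some $r$. Then a convex function $v$ controls $u$ near $p_0$. If $\mathcal E(u;B_r)\to0$ as $r\to0$, then $v$ can be chosen differentiable at $p_0$.*

PROOF: Controls for the coordinates of $u$ can be added, so assume $u$ is scalar. Take $p_0=0$ and $u(0)=0$, and write $\varepsilon(r)=\mathcal E(u;B_r)$.

For a ball $B(y,\rho)\subset B_r$, the choice $\varphi(p)=(\rho^2+|p-y|^2)^{1/2}$ in (1.6) gives

$$\int_{B(y,\rho)}|\nabla u|^2\le c\rho^{k-1}\varepsilon(r).$$

Morrey's theorem [7, Th. 7.19] then gives $u^2\le cr\varepsilon(r)$ on $B_r$.

Fix a smooth $\chi$, compactly supported in $B_1$, with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Lemma 2.2, with $\mu(p)=cp/r^2$, shows that $\mathcal E(\chi(\cdot/r);B_r)\le c/r$. By the product rule, $u^r:=\chi(\cdot/r)u$ satisfies

$$\mathcal E(u^r;B_r)\le c\,\varepsilon(r). \tag{3.1}$$

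Theorem A.3 applied to $u^r$ proves the first assertion.

For the second, choose $1\ge r_1>r_2>\cdots\to0$ with $\varepsilon(r_i)\le4^{-i}$, and put $u_i=u^{r_i}-u^{r_{i+1}}$. Enlarging the ball in (3.1) does not increase the left side, and $\mathcal E^{1/2}$ is a seminorm. Thus $\mathcal E(u_i;B_{r_1})\le c4^{-i}$. Let $v_i$ control $u_i$ on $B_{r_1}$ with Lipschitz modulus at most $c4^{-i}$. Choose $\xi_i\in\partial v_i(0)$ and set

$$\hat v_i(p)=v_i(p)-v_i(0)-\langle\xi_i,p\rangle+4^{-i}|p|^2.$$

This function also controls $u_i$, and $\hat v_i\ge u_i^2+4^{-i}|\cdot|^2$.

Choose $\rho_i>0$ with $u_i=0$ on $B_{\rho_i}$, and let $\tilde v_i=\max\{\hat v_i-4^{-i}\rho_i^2,0\}$. Then $\tilde v_i$ vanishes near $0$, and $\tilde v_i\ge u_i^2$. It still controls $u_i$. Where $\hat v_i(p)>4^{-i}\rho_i^2$, the truncation can only increase the right side of (2.3). Where $\hat v_i(p)<4^{-i}\rho_i^2$, inequality (2.3) reads $u_i(q)^2\le\tilde v_i(q)$. The remaining points form a null set.

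Finally, put $v=\sum_{i\ge1}2^i\tilde v_i$. The Lipschitz moduli of the terms are summable and each term vanishes near $0$, so $v$ is differentiable at $0$. By the Cauchy–Schwarz inequality, $v$ controls $\sum u_i=u^{r_1}$, which equals $u$ near $0$. ∎

We can now prove the main result.

**THEOREM 3.2:** *Let $u$ be a continuous function from a neighborhood of $p_0\in\mathbb R^k$ to $\mathbb R^d$. The following are equivalent. They are also equivalent when all the bracketed requirements are included.*

*a. $u$ is a block of the minimizer function of a problem (2.4) in which $x_0$ is regular [and nondegenerate].*

*b. $u$ is a block of a minimizer function of a problem (1.1) in which (1.5) holds and $x_0$ is regular [and nondegenerate].*

*c. $u$ is a block of a solution function of a generalized equation (1.4) in which (1.5) holds and $x_0$ is regular [and nondegenerate].*

*d. For small $r$, $u\in W^{1,2}(B_r)$ and $\mathcal E(u;B_r)$ is finite [and tends to $0$ with $r$].*

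*e. Near $p_0$, $u\in W^{1,2}$ and $G(u)\le\nabla^2w$ in the sense of distributions, for some convex $w$ [differentiable at $p_0$].*

*f. Near $p_0$, $u$ is controlled by some convex $v$ [differentiable at $p_0$].*

PROOF: Clearly (a) implies (b), and the multiplier rule shows that (b) implies (c). If (c) holds, then $u$ satisfies (2.1). Applying Lemma 2.2 on $B_r$ to $\mu-\mu(p_0)$ gives (d). Lemma 3.1 shows that (d) implies (f), and Proposition 2.4 that (f) implies (a).

If (f) holds, adding (2.3) for $(p,q)$ and $(q,p)$ gives (2.1) with any selection $\mu$ of $\partial v$. Lemma 2.2(a) then gives (e). If (e) holds, apply Lemma 2.2(b) with $\mu=\nabla w-\xi_0$, where $\xi_0\in\partial w(p_0)$. This gives (d), since the subgradients of $w$ converge to $\xi_0$ at $p_0$ when $w$ is differentiable there. ∎

When $k=1$, the quantity (1.6) is just $\int_\Omega|u'|^2$. Hence we have the following.

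**COROLLARY 3.3:** *For $k=1$, the blocks of minimizer functions of problems satisfying (1.3) and (1.5) are exactly the absolutely continuous functions with square integrable derivative near $p_0$. Replacing (1.3) by (1.2) does not change this class.*

*Example I: The exponent $1/2$.* Let $k=1$ and $p_0=0$. The function $|p|^{1/2}/\log(1/|p|)$ is a coordinate of a nondegenerate minimizer of (2.4). Nondegeneracy thus gives no Hölder exponent above $1/2$. On the other hand, $|p|^{1/2}$ cannot occur in any problem satisfying (1.2) and (1.5).

*Example II: What nondegeneracy adds.* For $k\ge2$ the two classes in Theorem 3.2 differ. Consider the following problem, of the type given in [12]:

$$\text{minimize}\ \tfrac12x_1^2+\tfrac12(x_2+1)^2\quad\text{subject to}\quad p_1x_1+x_2-x_3=p_2,\quad x_2,x_3\ge0.$$

Conditions (1.2) and (1.5) hold at $x_0=0$, $p_0=0$. For $s>0$ we have $X_1(s,0)=0$ and $X_1(s,s^2)=s$. The bracketed form of (f) would force $|X_1(q)-X_1(p)|^2=o(|q-p|)$ as $p,q\to0$. Hence $X_1$ is not a block for any nondegenerate problem satisfying (1.5).

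We turn to differentiability. A function $X$ is *calm* at $p$ if $|X(q)-X(p)|=O(|q-p|)$ as $q\to p$. The approximation furnished by a B-derivative [13, Th. A.2] implies calmness.

**THEOREM 3.4:**

*a. Assume (1.2) and (1.5). Near $p_0$, a solution function of (1.4) is Fréchet differentiable almost everywhere, and the points at which it is not calm form a null $G_\delta$ set.*

*b. Let $A$ be any null $G_\delta$ subset of an open ball $\Omega\subset\mathbb R^k$. There is a closed convex $C\subset\mathbb R^{k+2}$ for which the minimizer of (2.4) is nondegenerate at every $p\in\Omega$, Fréchet differentiable at every $p\in\Omega\setminus A$, and calm at no $p\in A$.*

PROOF: For (a), Theorem 3.2 provides a convex $v$ controlling $X$. By Alexandrov's theorem, $\Delta_v(q,p)=O(|q-p|^2)$ at almost every $p$. Thus $X$ is calm almost everywhere, and Stepanov's theorem gives differentiability almost everywhere. These two theorems are used in the same way in [14]. The points at which a continuous function is calm form an $F_\sigma$ set.

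For (b), an affine change of variables lets us take $\Omega=B(0,1/2)$. By Proposition 2.4, it suffices to find a scalar $u$ on $\mathbb R^k$ with the stated differentiability and calmness properties that is controlled by a $C^1$ convex function.

Write $A=\bigcap_{i\ge1}U_i$, with $U_i\subset\Omega$ open, decreasing, and of measure less than $8^{-ik}$. Grouping dyadic cubes, write $U_i=\bigcup_{j\ge0}K_{ij}$, with $K_{ij}$ compact and of measure less than $\Lambda_{ij}^k$, where $\Lambda_{ij}=8^{-i}2^{-j}$. By (A.1) and (A.2) there are smooth convex functions $w_{ij}$ such that

$$w_{ij}(0)=0,\qquad|\nabla w_{ij}(p)|\le\Lambda_{ij}(|p|+\sqrt k),\qquad\det\nabla^2w_{ij}>1\text{ on }K_{ij}.$$

The sum $w=\sum4^iw_{ij}$ is convex and $C^1$. On $K_{ij}$, the matrix $\nabla^2w_{ij}$ is positive definite and has an eigenvalue greater than $1$. So each point of $U_i$ has a neighborhood on which $w-\frac124^i\langle e,\cdot\rangle^2$ is convex for some unit vector $e$.

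On each $U_i$ take a smooth, locally finite partition of unity in which at most $k+1$ functions are nonzero at any point. List the functions of all these partitions as $\zeta_1,\zeta_2,\dots$, and call $i=i(l)$ the level of $\zeta_l$. We can arrange that $\zeta_l$ has compact support in a ball $O_l\subset U_i$, and that $w-\frac124^i\langle e_l,\cdot\rangle^2$ is convex on the doubled ball for some unit vector $e_l$. Put

$$g_l(p)=i\,\zeta_l(p)\,N_l^{-1}\sin(N_l\langle e_l,p\rangle),\qquad u=\sum_lg_l.$$

Write $\delta_b^2g(p)=g(p+2b)-2g(p+b)+g(p)$. Choose the numbers $N_l\ge l$ successively, so large that:

(i) $|g_l|\le2^{-l}\operatorname{dist}(\cdot,\mathbb R^k\setminus U_i)^2$, and $|g_l|\le2^{-l}/N_j$ for $j<l$;

(ii) $|g_l(q)-g_l(p)|\le i2^{-i}[2\Delta_w(q,p)]^{1/2}+2^{-l}|q-p|$ for all $p,q$;

(iii) for all $p$ and all $|b|\le5/N_l$, the number $\delta_b^2(g_1+\dots+g_l)(p)$ differs by at most $1/N_l$ from $i\zeta_l(p)N_l^{-1}\delta_b^2[\sin(N_l\langle e_l,\cdot\rangle)](p)$.

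To obtain (ii) when both points lie in the doubled ball, use $2\Delta_w(q,p)\ge4^i\langle e_l,q-p\rangle^2$. Otherwise, either both values of $g_l$ vanish or $|q-p|$ is at least the radius of $O_l$. Condition (iii) is possible because the error is $O(N_l^{-2})$.

For given $p,q$, at most $2(k+1)$ terms of each level contribute to $u(q)-u(p)$. Hence (ii) shows that $64(k+1)^2w+2|\cdot|^2$ controls $u$.

If $p\notin A$, then $p$ belongs to only finitely many $U_i$, and the terms of those levels have a sum that is smooth near $p$. By (i), the other terms sum to $O(|q-p|^2)$ at $q$. So $u$ is differentiable at $p$.

If $p\in A$, choose for each $i$ an index $l$ of level $i$ with $\zeta_l(p)\ge1/(k+1)$. Choose $t\in[\pi/2,3\pi/2]$ with $|\sin(N_l\langle e_l,p\rangle+t)|=1$, and let $b=te_l/N_l$. The second difference of the sine has absolute value $2(1-\cos t)\ge2$. By (i) and (iii),

$$|\delta_b^2u(p)|\ge\Big(\frac{2i}{k+1}-5\Big)N_l^{-1}.$$

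As $i\to\infty$, we have $b\to0$ and $|\delta_b^2u(p)|/|b|\to\infty$. Thus $u$ is not calm at $p$. ∎

The failure in (b) occurs in one real coordinate. For $k\ge2$ this cannot be achieved with a Lipschitzian function, even if only nondifferentiability is wanted: some compact null sets contain a point of differentiability of every real Lipschitzian function [6].

## APPENDIX: CONSTRUCTION OF A CONTROLLING FUNCTION

The proof below uses the linearized Monge–Ampère operator and sections of convex functions, as in Caffarelli and Gutiérrez [3], together with the contact set method of Alexandrov, Bakelman and Pucci [7, §9.1]. Unlike [3], we can impose no doubling condition on the Monge–Ampère measure. The averaging step is a separation argument in the spirit of Nikishin's theorem [11]. Condition (e) of Theorem 3.2 is a real analogue of the definition of the complex Sobolev space of Dinh and Sibony [5].

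"Periodic" means $\mathbb Z^k$-periodic, and periodic sets and functions are measured on $\mathbb T=\mathbb R^k/\mathbb Z^k$. For $\Lambda>0$, let $\mathcal V_\Lambda$ be the convex set of $C^\infty$ functions $v$ such that $\nabla^2v$ is positive definite and $v-\frac\Lambda2|\cdot|^2$ is periodic. Convexity and periodicity along coordinate lines give

$$|\nabla v(p)|\le\Lambda(|p|+\sqrt k). \tag{A.1}$$

Thus every sequence in $\mathcal V_\Lambda$, normalized by $v(0)=0$, has a locally uniformly convergent subsequence. We use the following existence theorem [9]:

$$\text{each positive periodic }C^\infty\text{ function with mean }\Lambda^k\text{ equals }\det\nabla^2v\text{ for some }v\in\mathcal V_\Lambda. \tag{A.2}$$

Given $v\in\mathcal V_\Lambda$, define

$$d\omega=\det\nabla^2v\,dp,\qquad Ly=\operatorname{tr}[(\nabla^2v)^{-1}\nabla^2y],\qquad Q_v(y)=\int_{\mathbb T}\langle(\nabla^2v)^{-1}\nabla y,\nabla y\rangle\,d\omega.$$

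The diffeomorphism $\nabla v$ carries $\omega$ to Lebesgue measure on $\mathbb R^k/\Lambda\mathbb Z^k$, so $\omega(\mathbb T)=\Lambda^k$. The rows of $\operatorname{cof}\nabla^2v$ are divergence free. Hence $L$ is symmetric with respect to $\omega$, and for smooth periodic $y$,

$$\int Ly\,d\omega=0,\qquad Q_v(y)=-\int yLy\,d\omega.$$

The essential point of the next lemma is that its constants do not depend on $v$.

**LEMMA A.1:** *Let $v\in\mathcal V_\Lambda$, and let $u$ be a smooth periodic scalar function with $G(u)\le\nabla^2v$. For all $p$ outside a periodic set of $\omega$-measure at most $cQ_v(u)$,*

$$|u(q)-u(p)|^2\le(32k)^2\Delta_v(q,p)\quad\text{for every }q\in\mathbb R^k. \tag{A.3}$$

PROOF: Write $\Delta=\Delta_v$ and

$$\Sigma(p,q)=\Delta(p,q)+\Delta(q,p)=\langle\nabla v(q)-\nabla v(p),q-p\rangle.$$

Integration along a segment gives

$$|u(q)-u(p)|^2\le\Sigma(p,q). \tag{A.4}$$

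Throughout the proof, $s$ ranges over the numbers $2^j$, $j\in\mathbb Z$.

*Step 1: Approximation.* Let $\Phi(t)=\frac12(\sqrt{1+t^2}-1)$. Then

$$|\Phi'|\le\tfrac12,\qquad(\Phi')^2\le\Phi,\qquad\Phi(t/2)\le\tfrac12\Phi(t),\qquad\Phi(1)>\tfrac15.$$

Let $Y_s$ minimize the coercive convex functional

$$\tfrac12Q_v(Y)+\int\Phi\Big(\frac{Y-u}{s}\Big)d\omega$$

on $W^{1,2}(\mathbb T)$, and let $J(s)$ be the minimum. Then $sLY_s=\Phi'((Y_s-u)/s)$, and $Y_s$ is smooth by elliptic regularity.

Put $a_s=\int\Phi((Y_s-u)/s)\,d\omega$. Testing with $u$ and with $Y_s$ gives $0\le J(s)\le\frac12Q_v(u)$ and $J(2s)\le J(s)-\frac12a_s$. Consequently

$$\sum_sa_s\le Q_v(u). \tag{A.5}$$

Moreover,

$$|sLY_s|\le\tfrac12,\qquad\int(sLY_s)^2d\omega\le a_s,\qquad\omega\{|Y_s-u|>s\}\le5a_s. \tag{A.6}$$

In Steps 2–4 we fix $s$ and write $Y=Y_s$.

*Step 2: Contact sets.* For $|\tau|\le s$, let $\Gamma_\tau$ be the closed periodic set of points at which the tangent plane of $v+\tau Y$ lies below that function everywhere. On $\Gamma_\tau$ the Hessian of $v+\tau Y$ is positive semidefinite. Applying $1+t\le e^t$ to its eigenvalues relative to $\nabla^2v$, we get

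$$0\le\det\nabla^2(v+\tau Y)\le e^{\tau LY}\det\nabla^2v.$$

For a periodic open set $E$, the area formula therefore gives

$$\omega\{p\mid\Delta(\cdot,p)+\tau Y\text{ has a global minimizer in }E\}\le\int_{E\cap\Gamma_\tau}e^{\tau LY}d\omega. \tag{A.7}$$

Indeed, such a minimizer $y$ belongs to $\Gamma_\tau$ and satisfies $\nabla(v+\tau Y)(y)=\nabla v(p)$.

A minimizer exists for every $p$, so $\int_{\Gamma_\tau}e^{\tau LY}d\omega\ge\Lambda^k$. On the other hand, $e^t\le1+t+t^2$ for $|t|\le\frac12$, so (A.6) gives $\int_{\mathbb T}e^{\tau LY}d\omega\le\Lambda^k+a_s$. Subtracting, we find that $\omega(\mathbb T\setminus\Gamma_\tau)\le2a_s$.

Let $E_s$ be the union of $\{|Y-u|>s\}$ and the complements of $\Gamma_s$ and $\Gamma_{-s}$. It is open, and $\omega(E_s)\le9a_s$. For $y\notin E_s$ and every $x$,

$$|Y(x)-Y(y)-\langle\nabla Y(y),x-y\rangle|\le\Delta(x,y)/s. \tag{A.8}$$

*Step 3: A one-sided bound for $Y$.* Let $E_s'$ consist of $E_s$ and all $p$ for which $\Delta(\cdot,p)+\tau Y$ has a global minimizer in $E_s$, for $\tau=s/2$ or $\tau=-s/2$. By (A.7), $\omega(E_s')\le5\omega(E_s)$.

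Fix $p\notin E_s'$ and one of these values of $\tau$. Let $y$ be a minimizer, and put $\delta=|Y(y)-Y(p)|$. Since $\nabla v(y)-\nabla v(p)=-\tau\nabla Y(y)$, inequality (A.8) gives

$$\Sigma(p,y)\le\tfrac s2|\langle\nabla Y(y),p-y\rangle|\le\tfrac s2\delta+\tfrac12\Sigma(p,y).$$

Thus $\Sigma(p,y)\le s\delta$. Neither $p$ nor $y$ lies in $E_s$, so (A.4) yields $\delta\le2s+\sqrt{s\delta}$, and hence $\delta\le4s$.

By minimality, for every $x$,

$$\Delta(x,p)+\tau Y(x)\ge\tau Y(y)\ge\tau Y(p)-2s^2.$$

Using both signs of $\tau$, we conclude that

$$|Y(x)-Y(p)|\le4s+2\Delta(x,p)/s\qquad(p\notin E_s',\ x\in\mathbb R^k). \tag{A.9}$$

*Step 4: A covering argument.* Let $v^*$ be the conjugate of $v$. For $q\in\mathbb R^k$, put

$$\psi_q(\xi)=v(q)+v^*(\xi)-\langle\xi,q\rangle,\qquad S_q=\{\xi\mid\psi_q(\xi)<s^2\}.$$

The function $\psi_q$ is convex and nonnegative, and $\psi_q(\nabla v(p))=\Delta(q,p)$. By John's theorem, the largest open ellipsoid $\eta_q+Z_q$ in $S_q$, with $Z_q$ centered at $0$, satisfies $S_q\subset\eta_q+kZ_q$. Call $\eta_q+\frac12Z_q$ the *core* of $S_q$.

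Suppose $\eta=\nabla v(y)$ lies in the core. Since $\nabla\psi_q(\eta)=y-q$, convexity gives $|\langle y-q,\theta\rangle|\le s^2$ for $\theta\in\frac12Z_q$. Hence $|\langle y-q,\xi-\eta\rangle|\le(2k+1)s^2$ for $\xi\in S_q$. Apply this with $\xi=\nabla v(q)$ and with $\xi=\nabla v(p)$, and use the identity

$$\Delta(y,p)=\psi_q(\nabla v(p))-\psi_q(\eta)-\langle y-q,\nabla v(p)-\eta\rangle.$$

We obtain, whenever $\Delta(q,p)<s^2$,

$$\Sigma(y,q)\le(2k+1)s^2,\qquad\Delta(y,p)\le(2k+2)s^2. \tag{A.10}$$

Next suppose that the cores of $S_q$ and $S_{q'}$ share a point $\eta$, and let $\theta\in\frac12Z_{q'}$. Since $\psi_q-\psi_{q'}$ is affine,

$$\psi_q(\eta+\theta)+\psi_q(\eta-\theta)=\psi_{q'}(\eta+\theta)+\psi_{q'}(\eta-\theta)-2\psi_{q'}(\eta)+2\psi_q(\eta)<4s^2.$$

As $\psi_q(\nabla v(q))=0$, both points $\frac34\nabla v(q)+\frac14(\eta\pm\theta)$ belong to $S_q$. Their difference therefore lies in $2kZ_q$. It follows that $Z_{q'}\subset8kZ_q$, and so

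$$S_{q'}\subset\eta+(k+\tfrac12)Z_{q'}\subset\eta_q+13k^2Z_q. \tag{A.11}$$

Call $q$ *obstructed* if its core is contained in $\nabla v(E_s)$. Let $E_s''$ be the periodic open set of all $p$ such that $\Delta(q,p)<s^2$ for some obstructed $q$.

Among the obstructed $q$ with $|q|\le R$, choose a maximal family with disjoint cores. By (A.11), the union of $S_q$ over all obstructed $q$ with $|q|\le R$ has volume at most $(26k^2)^k$ times the total volume of the chosen cores. By periodicity, every $S_q$ lies within a fixed distance of $\Lambda q$. Dividing by $R^k$ and letting $R\to\infty$ gives

$$\omega(E_s'')\le(26k^2)^k\omega(E_s).$$

*Step 5: Conclusion.* By (A.5), the set $\bigcup_s(E_s'\cup E_s'')$ has $\omega$-measure at most $cQ_v(u)$. Let $p$ lie outside it, let $q\ne p$, and choose $s$ with $s^2/4\le\Delta(q,p)<s^2$.

Then $q$ is not obstructed, so its core contains $\nabla v(y)$ for some $y\notin E_s$. By (A.4), (A.9) and (A.10),

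$$\begin{aligned}|u(q)-u(p)|&\le|u(q)-u(y)|+|Y_s(y)-Y_s(p)|+2s\\&\le(\sqrt{2k+1}+4k+10)s\le16ks.\end{aligned}$$

This proves (A.3). ∎

The exceptional set will be removed by averaging over $v$.

**LEMMA A.2:** *Assign to each $v\in\mathcal V_\Lambda$ a measurable set $A_v\subset\mathbb T$. Suppose that for every positive smooth probability density $\gamma$ on $\mathbb T$ there is a $v$ with $\int_{A_v}\gamma\ge\frac12$. Then there are finite convex combinations $g_j$ of the indicator functions $1_{A_v}$ such that $\liminf_jg_j\ge\frac12$ almost everywhere.*

PROOF: Let $\mathcal G\subset L^2(\mathbb T)$ be the convex set of functions lying below some such combination. If the constant $\frac12$ were not in its closure, some $\gamma\in L^2$ would separate the two strictly. Since $\mathcal G$ is closed under subtraction of nonnegative functions, $\gamma\ge0$. After normalization, $\int\gamma=1$ and $\sup_v\int_{A_v}\gamma<\frac12$.

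This strict inequality persists for a positive smooth density close to $\gamma$ in $L^1$, contrary to the hypothesis. Thus a sequence in $\mathcal G$ converges to $\frac12$ in $L^2$, and a subsequence converges almost everywhere. ∎

**THEOREM A.3:** *Let $\Omega\subset\mathbb R^k$ be an open ball. Let $u\in W^{1,2}(\Omega)$ be a continuous scalar function with compact support and $\mathcal E(u;\Omega)<\infty$. Then $u$ is controlled on $\Omega$ by a convex function with Lipschitz modulus at most $c\,\mathcal E(u;\Omega)$.*

PROOF: Both $\mathcal E$ and the Lipschitz modulus scale as the reciprocal of length, so we may take $\Omega=B(0,1/2)$. Extend $u$ periodically, and put

$$[u]=\sup\{Q_v(u)\mid v\in\mathcal V_1\}.$$

By (A.1), $[u]\le c\,\mathcal E(u;\Omega)$. By homogeneity, it suffices to show that when $[u]\le1$, the function $u$ is controlled by a locally uniform limit of members of $\mathcal V_\Lambda$, with $\Lambda$ depending only on $k$.

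The functional $[\,\cdot\,]$ is convex and translation invariant, so mollification does not increase it. Control passes to locally uniform limits, because subgradients converge wherever the limit is differentiable. We may therefore assume $u$ is smooth. Note that

$$Q_v(u)\le\Lambda^{k-1}\qquad(v\in\mathcal V_\Lambda). \tag{A.12}$$

We first dominate $G(u)$ by a Hessian. For $v\in\mathcal V_2$, let $A_v=\{G(u)\le\nabla^2v\}$. Given a positive smooth probability density $\gamma$, use (A.2) to choose $v$ with $\det\nabla^2v=2^k\gamma$. Outside $A_v$ the integrand of $Q_v(u)$ exceeds $1$. Hence (A.12) gives $\int_{A_v}\gamma\ge\frac12$.

Apply Lemma A.2, and form the corresponding convex combinations $w_j$ of the functions $v$. They satisfy $\nabla^2w_j\ge g_jG(u)$. By Fatou's lemma, a normalized subsequential limit $w$ satisfies $\nabla^2w\ge\frac12G(u)$ as a distribution. Mollify $2w$ with a sufficiently narrow even kernel and add $\frac12|\cdot|^2$. Since $G(u)$ is uniformly continuous, this produces $\bar w\in\mathcal V_5$ with $\nabla^2\bar w\ge G(u)$.

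Now let $N$ be a large constant. For $v\in\mathcal V_{N+5}$, let $A_v$ be the set of $p$ at which (A.3) holds. Given $\gamma$, choose $v_\gamma\in\mathcal V_N$ with $\det\nabla^2v_\gamma=N^k\gamma$, and put $v=\bar w+v_\gamma$. Then $\nabla^2v\ge G(u)$ and $\det\nabla^2v\ge N^k\gamma$. Lemma A.1 and (A.12) give

$$\int_{\mathbb T\setminus A_v}\gamma\le cN^{-k}(N+5)^{k-1}\le\tfrac12$$

for a suitable $N$ depending only on $k$.

Apply Lemma A.2 again. The corresponding combinations $v_j\in\mathcal V_{N+5}$ satisfy

$$g_j(p)\,|u(q)-u(p)|^2\le(32k)^2\Delta_{v_j}(q,p)\quad\text{for all }p,q.$$

Let $\bar v$ be a normalized subsequential limit. For almost every $p$ we have $\nabla v_j(p)\to\nabla\bar v(p)$ and $\liminf g_j(p)\ge\frac12$. By the remark after Definition 2.3, $2(32k)^2\bar v$ controls $u$. ∎

## REFERENCES

[1] M. Baes, M. Diehl and I. Necoara, "Every continuous nonlinear control system can be obtained by parametric convex programming", *IEEE Transactions on Automatic Control* 53 (2008) 1963–1967.

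[2] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).

[3] L.A. Caffarelli and C.E. Gutiérrez, "Properties of the solutions of the linearized Monge–Ampère equation", *American Journal of Mathematics* 119 (1997) 423–465.

[4] F.H. Clarke, *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

[5] T.-C. Dinh and N. Sibony, "Decay of correlations and the central limit theorem for meromorphic maps", *Communications on Pure and Applied Mathematics* 59 (2006) 754–768.

[6] M. Doré and O. Maleva, "A compact null set containing a differentiability point of every Lipschitz function", *Mathematische Annalen* 351 (2011) 633–663.

[7] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. (Springer, Berlin, 1983).

[8] J.B. Kruskal, "Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping", *Proceedings of the American Mathematical Society* 23 (1969) 697–703.

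[9] Y.Y. Li, "Some existence results of fully nonlinear elliptic equations of Monge–Ampère type", *Communications on Pure and Applied Mathematics* 43 (1990) 233–271.

[10] B.S. Mordukhovich, T.T.A. Nghia and R.T. Rockafellar, "Full stability in finite-dimensional optimization", *Mathematics of Operations Research* 40 (2015) 226–252.

[11] E.M. Nikishin, "Resonance theorems and superlinear operators", *Russian Mathematical Surveys* 25:6 (1970) 125–187.

[12] S.M. Robinson, "Generalized equations and their solutions, Part II: Applications to nonlinear programming", *Mathematical Programming Studies* 19 (1982) 200–221.

[13] S.M. Robinson, "Local structure of feasible sets in nonlinear programming, Part III: Stability and sensitivity", Computer Sciences Technical Report 552 (1984); *Mathematical Programming Studies* 30 (1987) 45–66.

[14] J. Ross and D. Witt Nyström, "Differentiability of the argmin function and a minimum principle for semiconcave subsolutions", arXiv:1808.04402.

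[15] A. Shapiro, "Directionally nondifferentiable metric projection", *Journal of Optimization Theory and Applications* 81 (1994) 203–204.

[16] N.D. Yen, "Hölder continuity of solutions to a parametric variational inequality", *Applied Mathematics and Optimization* 31 (1995) 245–255.
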